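\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb E}
\newcommand{\CAT}{C_{\mathrm{AT}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf A pointwise proof of second-order perturbation bounds for Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far does a Gibbs measure move when each of its factors is slightly
changed? Lin, Smith and Zhao proved that, under approximate tensorization of
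entropy, the relative entropy is at most a constant times the sum of the
squared local errors. We give a shorter proof with the same hypotheses and the
same constant. It uses only $\log u\le u-1$ and one further scalar inequality,
applied configuration by configuration. It needs no interpolating family of
measures, no variance estimate and no chain rule. The same scalar inequality
also gives a direct route from strong spatial mixing to a square-sum bound,
without the block-factorization theorem on which the original route depends.
We illustrate this with explicit constants for the Ising model.
\end{abstract}

\section{Introduction}

An approximate Markov chain Monte Carlo (MCMC) algorithm saves work by making
a small error in every update. To tune it, one needs to know how these errors
affect the distribution being sampled. For a high-temperature Gibbs sampler on
$n$ variables, general perturbation theory tolerates errors of roughly $1/n$.

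Independent spins suggest that much more is allowed. If a field of strength
$\delta$ is applied to each of $n$ fair spins, the relative entropy of the new
law with respect to the old one is
\begin{equation}\label{eq:toy}
n(\delta\tanh\delta-\log\cosh\delta)\sim n\delta^2/2,\qquad \delta\to0,
\end{equation}
so errors of size $o(n^{-1/2})$ are harmless. The main theorem of Lin, Smith
and Zhao \cite[Theorem~3.1]{LSZ} extends this to dependent spins. Suppose that
$\nu$ is obtained from a Gibbs measure $\mu$ by changing each factor $\phi$ by
at most $\delta_\phi$, up to an additive constant. If $\mu$ satisfies
approximate tensorization with constant $\CAT$, then
\[
\dH^2(\nu,\mu)\le\dKL(\nu,\mu)\le
\frac{\CAT\Delta\kappa}{2}\sum_{\phi}\delta_\phi^2,
\]
where $\Delta$ and $\kappa$ are the two maximum degrees of the factor graph.

We reprove this statement as Theorem~\ref{thm:main}. Tensorization reduces it
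to bounding the local entropy of $f=\nu/\mu$ at each site. In \cite{LSZ}, that
bound takes three steps:
\begin{enumerate}
\item The chain rule turns the local entropy into an average of divergences
between conditional laws (their Lemma~2.1).
\item Each conditional law of $\nu$ is identified as a tilt of that of $\mu$,
and the oscillation of the tilt is estimated (their Lemma~3.2).
\item The divergence of a tilt is written as an integral of variances along a
path of measures, and these variances are bounded (their Lemma~3.1).
\end{enumerate}
We replace all three by one comparison. Delete from $f$ the error terms that
involve the site, and multiply by a suitable constant. Comparing $f$ with the
resulting function bounds the local entropy by the expectation of an explicit
expression, and this expression is small at every configuration. The final sum
over sites is as in \cite{LSZ}.

To apply the theorem under strong spatial mixing, \cite{LSZ} obtains
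tensorization from the block-factorization theorem of Caputo and Parisi
\cite{CP}. This is by far the deepest ingredient of that application. Our
second result, Theorem~\ref{thm:direct}, shows that it can be avoided: spatial
mixing gives a square-sum bound through a short martingale calculation.

\subsection{Related Work}

For perturbation bounds for general Markov chains, see for example
\cite{Mitrophanov}. The square-root improvement for graphical models appears
in \cite{LLS} and, under different hypotheses, in \cite{LSZ}. Approximate
tensorization for spin systems is studied in \cite{CMT,CP,CLV}.

Our tools come from concentration of measure. Bounding a local entropy by
comparison with a function that ignores one coordinate is the device behind
Massart's modified logarithmic Sobolev inequality \cite{Massart}; see
\cite[Theorem~6.6]{BLM}. Its derivation from $\log u\le u-1$ can be found in
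\cite[Lemma~4]{Maurer}. With the customary comparison function, this device
loses a constant factor. The sharp constant is usually obtained instead by
interpolation \cite{Maurer}, \cite[Section~3.3.4]{RS}, which is also the method
of \cite{LSZ}. Our observation is that a shifted comparison function,
together with a scalar inequality of Delyon \cite{Delyon}, gives the sharp
constant directly. Both ingredients are known, and we prove both; we have not
seen them combined in this way.

The martingale estimate in Theorem~\ref{thm:direct} follows K\"ulske
\cite{Kulske} and Chazottes, Collet, K\"ulske and Redig \cite{CCKR}. Our point
there is only that it can take the place of block factorization in this
problem.

\subsection{Structure of Paper}

Notation is collected in Section~\ref{sec:prelim}. The proof of the main
theorem is in Section~\ref{sec:stationary} and uses nothing that comes later.
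Section~\ref{sec:direct} gives the direct argument under spatial mixing, and
Section~\ref{sec:examples} applies it to Ising models. For completeness,
Appendix~\ref{app:updates} proves the companion theorem of \cite{LSZ} on
approximate updates in our notation. We do not revisit their separate
analysis of matchings.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generic probability notation}

For probability measures $\mu,\nu$ on a finite set, with $\mu$ positive, write
$\mu(f)$ for expectation, and put
\[
\dKL(\nu,\mu)=\nu\Big(\log\frac\nu\mu\Big),\qquad
\dH^2(\nu,\mu)=\sum_\sigma\Big(\sqrt{\nu(\sigma)}-\sqrt{\mu(\sigma)}\Big)^2,
\]
and $\dTV(\nu,\mu)=\frac12\sum_\sigma|\nu(\sigma)-\mu(\sigma)|$. We take
$0\log0=0$ and $\osc(g)=\max g-\min g$. Since $\log u\le u-1$,
\begin{equation}\label{eq:HKL}
\dKL(\nu,\mu)=-2\nu\big(\log\sqrt{\mu/\nu}\big)
\ge2-2\nu\big(\sqrt{\mu/\nu}\big)=\dH^2(\nu,\mu).
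\end{equation}

\subsection{Notation for Graphical Models}

Let $V$ be finite and $\Omega=\{1,\dots,s\}^V$. Let $\Phi$ be a finite indexed
family of real functions on $\Omega$, called factors. Each factor $\phi$
depends only on the coordinates in a given nonempty scope
$S[\phi]\subseteq V$. Set
\[
E[x]=\{\phi\in\Phi:x\in S[\phi]\},\qquad
\Delta=\max_{x}|E[x]|,\qquad \kappa=\max_\phi|S[\phi]|.
\]
The Gibbs measure is $\mu\propto\exp(\sum_\phi\phi)$. A subscript
$A\subseteq V$ on a configuration or a measure denotes its restriction or
marginal on $A$.

Let $P_Af$ be the conditional expectation of $f$ under $\mu$ given the
coordinates outside $A$. The local entropy of $f\ge0$ is
\[
\Ent_Af=P_A\Big(f\log\frac{f}{P_Af}\Big).
\]
We abbreviate $\{x\}$ to $x$ in subscripts. If $f=\nu/\mu$, then
$\Ent_Vf=\dKL(\nu,\mu)$.

\subsection{Perturbed Gibbs measure}

For each $\phi$, let $g_\phi:\Omega\to\mathbb R$ depend only on the coordinates
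in $S[\phi]$. The perturbed measure is
\begin{equation}\label{eq:nu}
\nu=\frac{e^g}{\mu(e^g)}\,\mu,\qquad g=\sum_{\phi\in\Phi}g_\phi.
\end{equation}
The error at a factor and the total error at a site are
\[
\delta_\phi=\tfrac12\osc(g_\phi),\qquad a_x=\sum_{\phi\in E[x]}\delta_\phi.
\]

\section{Main Results}\label{sec:main}

\subsection{Setup}

The main theorem has a single hypothesis, which is Assumption~3.3 of
\cite{LSZ}.

\begin{assumption}[Approximate tensorization]\label{ass:AT}
For some $\CAT<\infty$ and all $f:\Omega\to[0,\infty)$,
\[
\Ent_Vf\le\CAT\sum_{x\in V}\mu(\Ent_xf).
\]
\end{assumption}

\subsection{Perturbing the Stationary Measure}\label{sec:stationary}

We use Delyon's inequality \cite{Delyon} in the following form.

\begin{lemma}\label{lem:scalar}
If $|t|\le a$, then $t+e^{-t-a^2/6}\le1+a^2/3$.
\end{lemma}

\begin{proof}
The function $(1-t+t^2/3)\,e^{t+t^2/6}$ has derivative
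$\frac19t^3e^{t+t^2/6}$, so its minimum is the value $1$ at $t=0$. Hence
\[
e^{-t-a^2/6}\le e^{-t-t^2/6}\le1-t+t^2/3\le1-t+a^2/3.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~3.1]{LSZ}}]\label{thm:main}
Under Assumption~\ref{ass:AT}, the measure $\nu$ in \eqref{eq:nu} satisfies
\[
\dH^2(\nu,\mu)\le\dKL(\nu,\mu)\le
\frac{\CAT\Delta\kappa}{2}\sum_{\phi\in\Phi}\delta_\phi^2.
\]
\end{theorem}

\begin{proof}
Adding a constant to $g_\phi$ changes neither $\nu$ nor $\delta_\phi$, so
assume that $|g_\phi|\le\delta_\phi$. Let $f=\nu/\mu$, fix $x\in V$, and set
\[
g_x=\sum_{\phi\in E[x]}g_\phi,\qquad h=f\,e^{-g_x-a_x^2/6}.
\]
Then $|g_x|\le a_x$. Neither $h$ nor $P_xf$ depends on the spin at $x$, so
$\nu(h/P_xf)=\mu(fh/P_xf)=\mu(h)$. By $\log u\le u-1$ and then
Lemma~\ref{lem:scalar},
\begin{equation}\label{eq:local}
\begin{aligned}
\mu(\Ent_xf)
&=\nu\Big(\log\frac fh+\log\frac h{P_xf}\Big)
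\le\nu\Big(\log\frac fh\Big)+\mu(h)-1\\
&=\nu\Big(g_x+\frac{a_x^2}6+e^{-g_x-a_x^2/6}-1\Big)\le\frac{a_x^2}2.
\end{aligned}
\end{equation}
Assumption~\ref{ass:AT} now gives
$\dKL(\nu,\mu)\le\frac12\CAT\sum_xa_x^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:count}
\sum_{x}a_x^2\le\Delta\sum_{x}\sum_{\phi\in E[x]}\delta_\phi^2
\le\Delta\kappa\sum_{\phi}\delta_\phi^2.
\end{equation}
Together with \eqref{eq:HKL}, this is the claim.
\end{proof}

\begin{remark}[The shift]
The customary choice $h=\min_{\sigma(x)}f$, with $e^{-t}-1+t\le t^2/2$ for
$t\ge0$, gives $2a_x^2$ in \eqref{eq:local}. The unshifted choice
$h=fe^{-g_x}$ gives $e^{a_x}-1-a_x=a_x^2/2+a_x^3/6+\cdots$. The shift by
$a_x^2/6$ cancels this cubic term, and Lemma~\ref{lem:scalar} shows that it
works for errors of every size.
\end{remark}

\begin{remark}[The constant]
The example \eqref{eq:toy} has $\CAT=\Delta=\kappa=1$, so the factor $1/2$
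cannot be improved. With one site and one factor, Theorem~\ref{thm:main} reads
$\dKL(\nu,\mu)\le\osc(g)^2/8$. Thus \cite[Lemma~3.1]{LSZ}, the entropy form of
Hoeffding's lemma, comes out of the proof as a special case.
\end{remark}

\subsection{Using Spatial Mixing Directly}\label{sec:direct}

When decay of correlations is known, there is no need to establish
Assumption~\ref{ass:AT} first. The following condition suffices.

\begin{assumption}[Summable influences]\label{ass:infl}
There is a symmetric nonnegative matrix $(W_{xy})_{x,y\in V}$, with row sums at
most $R$, that has the following property. Let $B\subseteq V$ and $x\notin B$,
and let $\rho,\rho'$ be the laws on $\Omega$ obtained by conditioning $\mu$ on
two configurations of $B^c$ that differ only at $x$. Then
\begin{equation}\label{eq:infl}
\dTV(\rho_S,\rho'_S)\le\sum_{y\in S}W_{xy}\qquad\text{for all }S\subseteq V.
\end{equation}
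\end{assumption}

\begin{theorem}\label{thm:direct}
Under Assumption~\ref{ass:infl}, the measure $\nu$ in \eqref{eq:nu} satisfies
\[
\dH^2(\nu,\mu)\le\dKL(\nu,\mu)\le8R^2\sum_{x\in V}a_x^2
\le8R^2\Delta\kappa\sum_{\phi\in\Phi}\delta_\phi^2.
\]
\end{theorem}

\begin{proof}
Identify $V$ with $\{1,\dots,n\}$, let $\mathcal F_x$ be generated by the first
$x$ spins, and put $D_x=\mu(g\mid\mathcal F_x)-\mu(g\mid\mathcal F_{x-1})$.
Each value of $D_x$ is an average of differences $\rho(g)-\rho'(g)$, where
$\rho,\rho'$ are equal or are as in Assumption~\ref{ass:infl} with
$B=\{x+1,\dots,n\}$. Applying \eqref{eq:infl} to each scope gives
\[
|D_x|\le\sum_\phi2\delta_\phi\sum_{y\in S[\phi]}W_{xy}
=2\sum_yW_{xy}a_y=:c_x.
\]
Take conditional expectations in Lemma~\ref{lem:scalar} with $t=-2D_x$ and
$a=2c_x$. As $\mu(D_x\mid\mathcal F_{x-1})=0$, we get
\[
\mu(e^{2D_x}\mid\mathcal F_{x-1})\le e^{a^2/6}(1+a^2/3)\le e^{2c_x^2}.
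\]
Jensen's inequality gives $f:=\nu/\mu\le e^{g-\mu(g)}=e^{\sum_xD_x}$. By
Jensen's inequality again and successive conditioning,
\[
\dKL(\nu,\mu)\le\log\nu(f)=\log\mu(f^2)\le2\sum_xc_x^2.
\]
By Cauchy--Schwarz, $c_x^2\le4R\sum_yW_{xy}a_y^2$, so
$\sum_xc_x^2\le4R^2\sum_ya_y^2$. The remaining inequalities are \eqref{eq:HKL}
and \eqref{eq:count}.
\end{proof}

Now equip $V$ with a graph in which any two distinct vertices of a common scope
are adjacent, and let $d$ be its distance. \emph{Strong spatial mixing} with
constants $M,m>0$ \cite[Assumption~3.1]{LSZ} means that
\[
\|\rho_A/\rho'_A-1\|_\infty\le Me^{-m\,d(x,A)}
\]
whenever $B,x,\rho,\rho'$ are as in Assumption~\ref{ass:infl}, $x$ has a
neighbor in $B$, and $A\subseteq B$ is nonempty.

\begin{corollary}\label{cor:ssm}
Under strong spatial mixing, the conclusion of Theorem~\ref{thm:direct} holds
with
\[
R=\max\{1,M/2\}\,\max_x\sum_ye^{-m\,d(x,y)}.
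\]
On any finite subgraph of $\mathbb Z^k$, this is at most
$\max\{1,M/2\}\coth^k(m/2)$.
\end{corollary}

\begin{proof}
We check \eqref{eq:infl} for $W_{xy}=\max\{1,M/2\}e^{-m\,d(x,y)}$. It is trivial
if $x\in S$. Otherwise the spins in $S\setminus B$ have the same fixed values
under both laws, and the left side equals $\dTV(\rho_A,\rho'_A)$ for
$A=S\cap B$. This vanishes if $A$ is empty. It also vanishes if $x$ has no
neighbor in $B$, since then no scope containing $x$ meets $B$. In the remaining
case it is at most $\frac M2e^{-m\,d(x,A)}\le\sum_{y\in S}W_{xy}$.

On a subgraph of $\mathbb Z^k$, the distance $d$ dominates the $\ell^1$
distance, and $\sum_{j\in\mathbb Z}e^{-m|j|}=\coth(m/2)$.
\end{proof}

\section{Worked Examples}\label{sec:examples}

The main theorem is applied twice in \cite{LSZ}, in their Theorems~4.1
and~4.2. Both proofs pass from Dobrushin's condition to strong spatial mixing,
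then to block factorization, and then to tensorization. We recover both
results from Theorem~\ref{thm:direct}, on arbitrary finite graphs.

\subsection{The Ising Model}

\subsubsection{Notation}

Let $(V,E)$ have maximum degree $D$, label the spins $\pm1$, and let
\[
\mu(\sigma)\propto\exp\Big(\beta\sum_{\{u,v\}\in E}J_{uv}\sigma(u)\sigma(v)
+\sum_{v\in V}h_v\sigma(v)\Big).
\]
Define $\nu$ in the same way with parameters $\beta',h'$. Put
$C_{uv}=\tanh|\beta J_{uv}|$ on edges and $C_{uv}=0$ otherwise, and let $q$ be
the largest row sum of $C$.

\subsubsection{Main Bound}

\begin{theorem}\label{thm:ising}
If $q<1$, then $\mu$ satisfies Assumption~\ref{ass:infl} with $R=1/(1-q)$, and
\[
\dKL(\nu,\mu)\le\frac{16(D+1)}{(1-q)^2}
\Big(\sum_{\{u,v\}\in E}(\beta'-\beta)^2J_{uv}^2+\sum_{v\in V}(h'_v-h_v)^2\Big).
\]
\end{theorem}

\begin{proof}
The first claim is Dobrushin's comparison estimate \cite{Dobrushin}, and we
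recall its usual coupling proof. For real $H$ and $K$,
\[
\tfrac12|\tanh(H+K)-\tanh(H-K)|
=\frac{\sinh2|K|}{\cosh2H+\cosh2K}\le\tanh|K|.
\]
So flipping the spin at $z$ changes the full conditional law at $y$ by at most
$C_{yz}$ in total variation.

Let $W=\sum_{j\ge0}C^j$. This matrix is symmetric, with row sums at most
$1/(1-q)$. Since $W_{xx}\ge1$, \eqref{eq:infl} holds when $B$ is empty.
Otherwise, run the single-site Gibbs samplers for $\rho$ and $\rho'$ together,
choosing the same uniform vertex of $B$ and coupling the new spins optimally.
Each sampler is irreducible, so a stationary law of the pair couples $\rho$ and
$\rho'$. Let $r_y$ be its probability of disagreement at $y$. Stationarity
gives $r_y\le(Cr)_y$ for $y\in B$, while $r_y=\mathbf 1_{\{x\}}(y)$ for
$y\notin B$. Iterating $r\le\mathbf 1_{\{x\}}+Cr$ yields $r_y\le W_{xy}$, and a
union bound gives \eqref{eq:infl}.

With one factor per edge and per vertex, $\Delta\le D+1$ and $\kappa\le2$. The
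errors are $|(\beta'-\beta)J_{uv}|$ and $|h'_v-h_v|$, so the second claim
follows from Theorem~\ref{thm:direct}.
\end{proof}

On a square box, this gives the bound of \cite[Theorem~4.1]{LSZ} with the
explicit constant $80/(1-q)^2$.

\subsection{Statistical consequences}

In the image model of \cite[Section~4.2]{LSZ}, the posterior $\mu$ is an Ising
measure with $q<1$. Its fields are estimated with independent centered errors
$e_v$ satisfying $\E e^{te_v}\le e^{t^2\vartheta_v^2/2}$. The augmented-state
sampler targets a law whose spin marginal is
$\nu(\sigma)\propto\mu(\sigma)\prod_v\E e^{\sigma(v)e_v}$. This is a
perturbation of the vertex factors alone, by the terms
$\log\E e^{\sigma(v)e_v}$. These lie in $[0,\vartheta_v^2/2]$, the lower bound
being Jensen's inequality. Hence $a_v\le\vartheta_v^2/4$, and
Theorem~\ref{thm:direct} gives
\[
\dH^2(\nu,\mu)\le\frac1{2(1-q)^2}\sum_{v\in V}\vartheta_v^4.
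\]
This is \cite[Theorem~4.2]{LSZ}, with a constant that does not depend on the
degree.

\appendix

\section{Perturbing the Updates}\label{app:updates}

The proof below is the convexity argument of \cite{LSZ}, written with
densities, and we claim no new idea in it. Takabatake and Akaho \cite{TA} gave
a similar argument for the divergence in the opposite direction.

Consider the chain that picks a block $A\subseteq V$ with probability $p_A$ and
redraws $\sigma_A$ from an arbitrary law $q_A^{\sigma_{A^c}}$, in place of the
exact conditional law $\mu_A^{\sigma_{A^c}}$. Let $\widetilde\mu$ be any
invariant law, and suppose that $\gamma(p):=\min_x\sum_{A\ni x}p_A>0$.

\begin{theorem}[{\cite[Theorem~3.2]{LSZ}}]
If $\gamma(p)\Ent_Vf\le C_p\sum_Ap_A\,\mu(\Ent_Af)$ for all $f\ge0$, then
\[
\dH^2(\widetilde\mu,\mu)\le\dKL(\widetilde\mu,\mu)\le
\frac{C_p}{\gamma(p)}\sum_Ap_A\,\E_{\widetilde\mu_{A^c}}
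\big[\dKL\big(q_A^{\sigma_{A^c}},\mu_A^{\sigma_{A^c}}\big)\big].
\]
\end{theorem}

\begin{proof}
Put $f=\widetilde\mu/\mu$, $h_A=P_Af=\widetilde\mu_{A^c}/\mu_{A^c}$ and
$r_A(\sigma)=q_A^{\sigma_{A^c}}(\sigma_A)/\mu_A^{\sigma_{A^c}}(\sigma_A)$.
Then $P_Ar_A=1$, and invariance says that $f=\sum_Ap_Ah_Ar_A$. By convexity of
$u\log u$,
\[
\mu(f\log f)\le\sum_Ap_A\big[\mu(h_A\log h_A)+\mu(h_Ar_A\log r_A)\big].
\]
Since $\mu(\Ent_Af)=\mu(f\log f)-\mu(h_A\log h_A)$, this rearranges to
\[
\sum_Ap_A\,\mu(\Ent_Af)\le\sum_Ap_A\,\mu(h_Ar_A\log r_A).
\]
The quantity $\mu(h_Ar_A\log r_A)$ is the expected divergence in the statement.
The hypothesis and \eqref{eq:HKL} finish the proof.
\end{proof}

\end{document}
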